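\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\LL}{\mathcal L}

\title{A Stationary No-Hair Theorem:\\ How a Perfectly Trained Language Model Forgets Its Prompt}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The no-hair theorems of relativity concern black holes that have settled into a stationary state. Language models have a counterpart, since windows cut at random from a corpus follow a stationary law. We ask what the prompt offset introduced by Xiang looks like at this end point of training. First, its decay is set by the loss curve, whatever the architecture. If rescaling the offset does not improve the model, then under two regularity conditions the mean squared offset is comparable to the loss saved by a longer context. A loss that approaches its limit as $t^{-\gamma}$ thus gives the forgetting exponent $\alpha=(1+\gamma)/2$. In particular $\alpha\ge1/2$, and every $\alpha>1/2$ occurs. A published estimate of $\gamma$ gives $\alpha\approx0.63$, inside the range $0.55$--$0.7$ measured by Xiang. Second, a fixed transformer can reach the end point only if it has no hair. A smooth transformer with full attention, and rotary or no positional encoding, matches a stationary source up to factors $e^{o(n)}$ on all words of length $n$ only if the source is a bigram chain. If the transformer's own text is stationary, one shared token erases the prompt's effect on its output exactly. The proof extends to sliding windows, and identifies the charges that can survive without smoothness.
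\end{abstract}

\section{Introduction}

Open a novel at a random page and start reading. The first line you see is not the beginning of anything, and you would expect the same kind of text had you started one line later. Language models are trained in this way. Their windows are cut from a long stream at arbitrary places, so the law they are asked to predict is stationary.

Xiang \cite{xiang} gives a model two prompts followed by the same $t$ tokens and calls the difference of the hidden states the \emph{prompt offset}. In a transformer of depth $L$, dilution of attention makes the offset of a $P$-token prompt $O(P(\ln t)^{L-1}/t)$. The measured decay is a slower power law $t^{-\alpha}$, with $\alpha\approx0.2$--$0.5$ before training and $0.55$--$0.7$ after. That paper has a model for the untrained exponents and none for the trained ones.

Its black-hole analogy suggests a further question. The classical uniqueness theorems \cite{israel,carter} are not decay estimates. They assume invariance under time translation and conclude that almost nothing is left to choose. What, then, is the prompt offset at the stationary end point of training? And can a transformer get there?

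\paragraph{What the theorems say about the measurements.} Our first answer rests on an inequality that holds at each $t$ separately and does not involve attention logits. It offers an explanation of the trained exponents, under hypotheses that we have not tested on trained networks. Our second answer concerns unbounded lengths, as Xiang's theorem does. We report no new experiments.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A sum rule.} We compare the squared offset with the decrement of the loss curve, and obtain $\alpha\ge1/2$ and $\alpha=(1+\gamma)/2$. The model need not be close to optimal (Theorem~\ref{thm:sum}).
\item \textbf{The ideal predictor.} For the exact minimiser of the loss, all hypotheses can be placed on the offset itself (Theorem~\ref{thm:ideal}). Every square-summable forgetting curve occurs (Proposition~\ref{prop:free}).
\item \textbf{A stationary no-hair theorem.} Any stationary source matched by a transformer is a mixture of Markov chains that share one interaction. If the transformer is smooth, the mixture has a single component. Without positional encoding, an exact match gives the same conclusion for all Lipschitz activations, ReLU included (Theorem~\ref{thm:nohair}).
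\end{enumerate}

\section{Related work}

\paragraph{Position of this paper.} We connect work on the sensitivity of transformers to early tokens with work on the entropy of text. To our knowledge, neither has derived the forgetting exponent from the loss curve or determined which transformers are stationary.

\paragraph{Dilution and long generation.} Hahn \cite{hahn} showed that one input symbol has vanishing influence under soft attention, and Xiang \cite{xiang} treats prompts in causal networks. Xu and Fang \cite{xu} find that generation becomes first-order Markov in a long-context limit, with a kernel that depends on the statistics of the context. The closest analysis is that of Blumer et al.\ \cite{blumer}. They freeze the cache of a rotary network with local and global layers, and obtain a phase-dependent Markov chain. Lemmas~\ref{lem:freeze} and~\ref{lem:flow} are versions of their construction. These descriptions are asymptotic and allow the chain to depend on the prompt. Under stationarity we obtain one chain, exactly and at every length.

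\paragraph{Entropy and memory.} Power-law convergence of the conditional entropy is Hilberg's hypothesis \cite{hilberg}, and Cagnetta et al.\ \cite{cagnetta} estimate its exponent. That the decrements of this entropy are conditional mutual informations is standard \cite{crutchfield}. Braverman et al.\ \cite{braverman} use calibration against a short-context model to bound the memory of a language model. We borrow that idea, together with the log-linear rescaling known as coherence boosting or guidance \cite{malkin,sanchez}. Our comparison is two-sided, needs only a coarse form of calibration, and applies to prompts chosen independently of the continuation. Theorem~\ref{thm:ideal} and Proposition~\ref{prop:free} are modelled on the theorems of Szeg\H{o} and Verblunsky about partial autocorrelations \cite{simon}. Constructions by partial dependence also appear in the copula literature \cite{bladt}.

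\paragraph{Transformers as Bayesian predictors.} Falck et al.\ \cite{falck} show experimentally that language models violate the martingale property of Bayesian prediction for exchangeable data. Exchangeability and its Markov version come with representation theorems \cite{diaconis}. Stationarity is much weaker and allows arbitrary long-range dependence, so here the representation has to be extracted from the architecture. Our last step uses Cartan's observation that a smooth retract is a manifold \cite{cartan}.

\section{Setup}

\subsection{What is compared}

The vocabulary $V$ is finite. A \emph{source} is a stationary law $\mu$ of tokens $Y_1,Y_2,\dots$ that gives every word $w$ a probability $\mu(w)>0$. A \emph{predictor} $q$ assigns a positive distribution $q(\cdot\mid w)$ on $V$ to every word, including the empty word $\emptyset$. We write $q(w)=\prod_iq(w_{i+1}\mid w_{\le i})$. Its \emph{loss curve} is
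\[
\ell_t=-\E\ln q(Y_{t+1}\mid Y_{\le t}).
\]
The \emph{ideal predictor} $\mu(b\mid w)=\mu(wb)/\mu(w)$ minimises every $\ell_t$.

Fix a prompt length $P\ge1$. As in \cite{xiang}, the continuation $C$ consists of $t$ tokens drawn from the source, and the prompts are placed before it without regard to its content. For $x\in V^P$ put $M(x\mid c)=\mu(xc)/\mu(c)$. By stationarity this is a distribution on $V^P$: the law of the tokens that really precede $c$.

\subsection{What is measured}

We measure offsets on the output logits, which makes sense for any architecture. For positive distributions $p,p'$, let $d(p,p')$ be the maximum of $\ln(p/p')$ minus its minimum.

\begin{definition}[Offset]
The offset after $t$ shared tokens, and its mean square, are
\[
D_t=\max_{x,x'\in V^P\cup\{\emptyset\}}d\big(q(\cdot\mid xC),\,q(\cdot\mid x'C)\big),\qquad \M(t)=\E D_t^2 .
\]
The predictor has \emph{forgetting exponent} $\alpha$ if $\M(t)=t^{-2\alpha+o(1)}$.
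\end{definition}

Replacing the maximum by an average with fixed positive weights changes only constants. If the unembedding sends no nonzero vector to a constant vector, then $d$ is equivalent to the distance between the normalised final hidden states.

\begin{definition}[Regularity conditions]
The offset is \emph{steady} if $\E D_t\ge\kappa\sqrt{\M(t)}$ for some $\kappa>0$ and all $t$. Let $\mathcal E_t(\epsilon)$ be the event that $M(x\mid C)$, $q(b\mid C)$ and $q(b\mid xC)$ are at least $\epsilon$ for all $x\in V^P$ and $b\in V$. The pair $(q,\mu)$ is \emph{non-degenerate} if $\inf_t\mathbb P(\mathcal E_t(\epsilon))\to1$ as $\epsilon\to0$.
\end{definition}

Steadiness says that the mean square is not carried by rare continuations. It holds whenever, for some pair of prompts, the squared mean offset (the \emph{signal} of \cite{xiang}) is at least a fixed fraction of $\M(t)$. Non-degeneracy holds if the output logits are bounded and the continuation never rules out a prompt, in the sense that each martingale $M(x\mid Y_{\le t})$ has an almost surely positive limit.

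\section{The exponent of a trained model}

\subsection{Stability}

A trained model is not ideal, so we use only a weak consequence of optimality. Let $X,C,B$ be consecutive blocks of the source, of lengths $P,t,1$. Multiplying the offset of the true prefix by $\lambda$ gives the prediction
\[
q_\lambda(b)\propto q(b\mid C)^{1-\lambda}\,q(b\mid XC)^{\lambda},
\qquad\text{with loss }\ell_t(\lambda)=-\E\ln q_\lambda(B).
\]
Here $\ell_t(1)=\ell_{t+P}$ and, by stationarity, $\ell_t(0)=\ell_t$.

\begin{definition}[Stability]
For $\Lambda>1$, the predictor is \emph{$\Lambda$-stable} if $\ell_t(\Lambda)\ge\ell_t(1)$ and $\ell_t(1/\Lambda)\ge\ell_t(1)$ for every $t$.
\end{definition}

For $\Lambda=10$, this says that making the offset ten times larger or ten times smaller does not lower the loss. The ideal predictor is stable for every $\Lambda$. A stable predictor may have a large excess loss at every position.

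\subsection{The sum rule}

\begin{theorem}[Sum rule]\label{thm:sum}
Let $q$ be $\Lambda$-stable and put $g_t=\ell_t-\ell_{t+P}$. For all $t\ge0$ and $\epsilon>0$,
\begin{equation}\label{eq:sum}
\frac{\epsilon^2}{16\Lambda}\,\E\big[D_t^2\,\mathbf 1_{\mathcal E_t(\epsilon)}\big]\;\le\;g_t\;\le\;\frac\Lambda8\,\M(t),
\qquad\text{and}\qquad\sum_{t\ge0}g_t\le\sum_{j<P}\ell_j .
\end{equation}
If the pair is non-degenerate, then $D_t=O(\sqrt{g_t})$ in probability. If the offset is also steady, then $\M(t)\asymp g_t$. In that case a forgetting exponent must satisfy $\alpha\ge1/2$, and if $\ell_t-\ell_\infty=t^{-\gamma+o(1)}$ with $\gamma>0$, it is
\begin{equation}\label{eq:alpha}
\alpha=\frac{1+\gamma}2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\psi(\lambda)=\ln\sum_bq(b\mid C)^{1-\lambda}q(b\mid XC)^\lambda$. Then
\begin{equation}\label{eq:guide}
\ell_t(\lambda)-\ell_t(1)=(1-\lambda)g_t+\E\psi(\lambda).
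\end{equation}
Since $\psi(0)=\psi(1)=0$, we have $\psi(\lambda)=\frac12\lambda(\lambda-1)\psi''(\xi)$ for some $\xi$ in the convex hull of $\{0,1,\lambda\}$. Moreover $\psi''(\xi)$ is the variance of $\ln(q_1/q_0)$ under $q_\xi$.

\emph{Upper bound.} This variance is at most $d(q_0,q_1)^2/4\le D_t^2/4$. Stability at $\lambda=\Lambda$ gives $(\Lambda-1)g_t\le\Lambda(\Lambda-1)\M(t)/8$.

\emph{Lower bound.} Take $\lambda=1/\Lambda$, so that $\xi\in[0,1]$. Stability gives $g_t\ge\E\psi''(\xi)/(2\Lambda)$. By convexity $\psi(\xi)\le0$, so all entries of $q_\xi$ are at least $\epsilon$ on $\mathcal E_t(\epsilon)$. The two extreme values of $\ln(q_1/q_0)$ then give $\psi''(\xi)\ge\epsilon\,d(q_0,q_1)^2/2$. By the triangle inequality, some value of $X$ has $d(q_0,q_1)\ge D_t/2$. On $\mathcal E_t(\epsilon)$ this value has conditional probability at least $\epsilon$ given $C$. This proves the lower bound. The sum of the $g_t$ telescopes, and losses are non-negative.

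\emph{Consequences.} By Markov's inequality,
\[
\mathbb P(D_t^2>Kg_t)\le\mathbb P(\mathcal E_t(\epsilon)^c)+16\Lambda/(\epsilon^2K),
\]
which is the bound in probability. For a steady offset, choose $\epsilon$ with $\mathbb P(\mathcal E_t(\epsilon)^c)\le\kappa^2/4$ for all $t$. Cauchy--Schwarz gives
\[
\kappa\sqrt{\M(t)}\le\E D_t\le\E\big[D_t^2\mathbf 1_{\mathcal E_t(\epsilon)}\big]^{1/2}+\tfrac\kappa2\sqrt{\M(t)} ,
\]
so $g_t\ge\epsilon^2\kappa^2\M(t)/(64\Lambda)$. Hence $\M$ is summable and $\alpha\ge1/2$. Finally,
\[
t^{1-2\alpha+o(1)}=\sum_{s\ge t}\M(s)\asymp\sum_{j<P}(\ell_{t+j}-\ell_\infty)=t^{-\gamma+o(1)}.\qedhere
\]
\end{proof}

\begin{remark}[The size of the constants]
The lower constant is tiny, because $\epsilon\le|V|^{-P}$ once every prompt is allowed. For the true prefix there is no such loss. By \eqref{eq:guide}, $g_t$ lies between the expected R\'enyi divergences of $q_1$ from $q_0$ of orders $1/\Lambda$ and $\Lambda$, whatever $P$ and $V$ are.
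\end{remark}

Non-degeneracy involves the unknown source. For the ideal predictor it follows from the decay of the offset.

\begin{theorem}[The ideal predictor]\label{thm:ideal}
Let $q$ be the ideal predictor of any source. If $\sum_t\M(t)<\infty$, the pair is non-degenerate. Consequently, for a steady offset the following are equivalent: non-degeneracy; $\sum_t\M(t)<\infty$; and $\M(t)\asymp\ell_t-\ell_{t+P}$.
\end{theorem}

\begin{proof}
Bayes' rule gives
\[
\iota(x,b):=\ln\frac{\mu(b\mid xC)}{\mu(b\mid C)}=\ln\frac{M(x\mid Cb)}{M(x\mid C)} .
\]
For fixed $x$, the oscillation of $\iota$ in $b$ is at most $D_t$. The same holds in $x$ for fixed $b$, since two distributions satisfy $|\ln(p(b)/p'(b))|\le d(p,p')$. Averaging $-\iota$ over $b\sim\mu(\cdot\mid C)$, or over $x\sim M(\cdot\mid C)$, gives a Kullback--Leibler divergence. Hoeffding's lemma bounds either divergence by $D_t^2/8$.

Put $a_t(x)=-\E\ln M(x\mid Y_{\le t})$ and $f_t(b)=-\E\ln\mu(b\mid Y_{\le t})$. We have shown that
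\[
a_{t+1}(x)-a_t(x)\le\M(t)/8,\qquad f_{t+P}(b)-f_t(b)\le\M(t)/8 .
\]
Both sequences are therefore bounded. So is $-\E\ln\mu(b\mid xC)\le f_t(b)+\E D_t$. Markov's inequality and a union bound give non-degeneracy. Theorem~\ref{thm:sum} gives the other implications.
\end{proof}

\subsection{An exactly solvable source}

Stationarity places no other constraint on the curve.

\begin{proposition}[Every curve occurs]\label{prop:free}
For every real sequence $(\theta_t)_{t\ge0}$ there is a binary source such that, for every word $c$ of length $t$,
\[
\ln\frac{\mu(1\mid1c)}{\mu(0\mid1c)}-\ln\frac{\mu(1\mid0c)}{\mu(0\mid0c)}=\theta_t .
\]
For $P=1$ its ideal predictor has $D_t=|\theta_t|$. It is non-degenerate exactly when $\sum_t\theta_t^2<\infty$, and then $\ell_t-\ell_{t+1}\asymp\theta_t^2$.
\end{proposition}

\begin{proof}
Start with $\mu(0)=\mu(1)=1/2$. Suppose positive probabilities are defined up to length $t+1$, with $\sum_a\mu(ac)=\sum_b\mu(cb)=\mu(c)$ for $|c|\le t$. Fix $c\in\{0,1\}^t$. The positive $2\times2$ arrays $\mu(acb)$ with row sums $\mu(ac)$ and column sums $\mu(cb)$ form an open interval. Along it the log odds ratio increases from $-\infty$ to $\infty$, and we choose the array where it equals $\theta_t$. This continues the induction, and Kolmogorov's theorem gives a stationary law.

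The prediction after $c$ is an average of those after $0c$ and $1c$, so $D_t=|\theta_t|$. This offset is steady, and Theorem~\ref{thm:ideal} applies.
\end{proof}

Taking $\theta_t=(t+1)^{-\alpha}$ realises every $\alpha>1/2$, with $\gamma=2\alpha-1$ and with the same offset for all continuations. Taking $\alpha<1/2$ shows that Theorem~\ref{thm:sum} needs non-degeneracy.

\paragraph{Comparison with experiment.} The continuations in \cite{xiang} come from WikiText-103, for which Cagnetta et al.\ \cite{cagnetta} report $\gamma=0.265\pm0.016$. Equation~\eqref{eq:alpha} then gives $\alpha\approx0.63$, with nothing fitted to the offsets. On real-corpus pairs, the signal exponents in the last measured layer are $0.66$, $0.58$, $0.58$ and $0.55$ for the four trained models. For the three untrained models they are $0.36$, $0.33$ and $0.18$. The threshold $1/2$ separates the two groups.

This is a consistency check only. The deep-layer mean-square exponents of trained models in \cite{xiang} are $0.52$--$0.58$, somewhat below the prediction. Those measurements also average intermediate hidden states over windows, and $\gamma$ was fitted at short contexts on other models.

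\section{A stationary no-hair theorem}

Ideal predictors can forget at any exponent above $1/2$, including exponents that dilution allows. One might expect transformers to realise many of them. We show that they do not.

\subsection{Setting and notation}

\paragraph{Architecture.} A transformer starts from token embeddings $h_0(i)$. It computes $h_l(i)$ by applying a map $F_l$ to $h_{l-1}(i)$ and the outputs of finitely many heads,
\[
\frac{\sum_je^{\sigma_{ij}}\,\mathsf v(h_{l-1}(j))}{\sum_je^{\sigma_{ij}}},\qquad
\sigma_{ij}=\big\langle R^i\mathsf q(h_{l-1}(i)),\,R^j\mathsf k(h_{l-1}(j))\big\rangle .
\]
A \emph{global} head sums over $j\le i$, and a \emph{local} head over a fixed number of most recent positions. The prediction is the softmax of $F_{\rm out}(h_L(i))$, and the first token has any fixed positive law. The matrix $R$ is orthogonal. This covers rotary encodings with arbitrary frequencies, and $R=I$ means no positional encoding.

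All the maps $F_l,F_{\rm out},\mathsf q,\mathsf k,\mathsf v$ are locally Lipschitz. The transformer is \emph{smooth} if they are $C^1$. Pythia and Qwen are smooth, since they use GELU or SiLU and add a positive constant inside their normalisations.

The \emph{span} is $k=1+\sum_l(W_l-1)$, where $W_l$ is the longest local window in layer $l$, or $1$ if there is none. The networks of \cite{xiang} have $k=1$. We write $s_i=w_{i-k+1}\cdots w_i$ for the $k$-gram ending at position $i$.

\begin{definition}[Matching]
A predictor $q$ \emph{matches} a source $\mu$ if
\[
\max_{w\in V^n}|\ln q(w)-\ln\mu(w)|=o(n).
\]
\end{definition}

\paragraph{Tables and flows.} Let $G$ be the closure of $\{R^i:i\in\mathbb Z\}$. It is a compact abelian group, whose elements we call phases. By Weyl's theorem, $R^i$ is equidistributed for its Haar probability $d\phi$.

A \emph{table} is a continuous positive function $Q(\phi,s,b)$ on $G\times V^k\times V$ with $\sum_bQ=1$. It defines a Markov chain that draws token $i+1$ from $Q(R^i,s_i,\cdot)$. The log-likelihood of $w\in V^n$, given its first $k$ tokens, is
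\[
\LL_Q(w)=\sum_{i=k}^{n-1}\ln Q(R^i,s_i,w_{i+1}).
\]
With the supremum norm, the tables form an open convex subset $\mathcal T$ of an affine Banach space.

A \emph{flow} is a continuous positive function $\nu(\phi,s,b)$ with $\sum_{s,b}\nu=1$ at each phase and
\[
\sum_a\nu(\phi,au,b)=m_\nu(\phi R,ub)\quad(u\in V^{k-1}),\qquad\text{where }m_\nu(\phi,s)=\sum_b\nu(\phi,s,b).
\]
Flows form a convex set. We write $\langle\nu,f\rangle=\int\sum_{s,b}\nu f\,d\phi$. A sequence $y$ is \emph{$\nu$-typical} if the empirical law of $(R^i,s_i,y_{i+1})$ converges weakly to $\nu\,d\phi$.

\begin{lemma}[Flows]\label{lem:flow}
Each table $Q$ has a unique flow $\nu_Q$ with $\nu_Q=m_{\nu_Q}Q$. The map $Q\mapsto\nu_Q$ is $C^1$ and onto, and every flow has a typical sequence. Moreover $\langle\nu_Q,\ln Q-\ln Q'\rangle>0$ for every table $Q'\ne Q$.
\end{lemma}

The proof is standard and is given in Appendix~\ref{app:flow}.

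\subsection{Freezing the cache}

A head outputs a convex combination of values. Hence all states of layer $l$ lie in a compact set $K_l$, obtained by applying $F_l$ to $K_{l-1}$ and the convex hulls of the sets $\mathsf v(K_{l-1})$. A \emph{cache} $z$ is a list of probability measures $z_l$ on $G\times K_l$, for $0\le l<L$. The cache $z(w)$ of a word consists of the empirical laws of $(R^j,h_l(j))$.

Given $z$, $\phi$ and $s\in V^k$, run the network on $s$ at the phases $\phi R^{1-k},\dots,\phi$, but let each global head of layer $l$ average over $z_{l-1}$. Call the states at the last position $H_l^z(\phi,s)$, and the output $Q_z(\phi,s,\cdot)$. Note that $H_l^z$ depends only on $z_0,\dots,z_{l-1}$.

\begin{lemma}[Freezing]\label{lem:freeze}
There are $\eta,A>0$ with the following properties. All next-token probabilities are at least $\eta$. Every $Q_z$ lies in the compact set $\mathcal K$ of tables that are at least $\eta$ and $A$-Lipschitz in $\phi$. For $k\le n\le i\le|w|$ and $z=z(w_{\le n})$,
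\[
\|h_l(i)-H_l^z(R^i,s_i)\|+\big|\ln q(b\mid w_{\le i})-\ln Q_z(R^i,s_i,b)\big|\le A\,\frac{i-n+1}n .
\]
\end{lemma}

\begin{proof}
On the sets $K_l$ all logits are bounded and all maps are Lipschitz. A global head is therefore Lipschitz in its query, in its phase, and in the measure it averages over, for total variation. This gives the first two claims, with compactness from Arzel\`a--Ascoli.

In the true run, a position $j\in(i-k,i]$ averages over $z(w_{\le j})$. This cache is within $(i-n+k)/n$ of $z$ in total variation. By the choice of $k$, the local windows that feed position $i$ stay inside $s_i$. Induction over the layers gives the estimate.
\end{proof}

\begin{lemma}[Response]\label{lem:response}
Each flow $\nu$ determines a table $\Psi(\nu)\in\mathcal K$ such that $Q_{z(y_{\le n})}\to\Psi(\nu)$ uniformly, for every $\nu$-typical $y$. The table depends only on $m_\nu$. The map $\Psi$ is locally Lipschitz, and it is $C^1$ for a smooth transformer.
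\end{lemma}

\begin{proof}
Define $z_l$ recursively as the image of $m_\nu\,d\phi$ under $(\phi,s)\mapsto(\phi,H_l^z(\phi,s))$, and put $\Psi(\nu)=Q_z$.

Suppose $z_j(y_{\le n})\to z_j$ weakly for $j<l$. The integrands of a head, indexed by its query, form a compact family of continuous functions. So $H_l^{z(y_{\le n})}\to H_l^z$ uniformly. Lemma~\ref{lem:freeze} gives $h_l(i)-H_l^z(R^i,s_i)\to0$, and typicality gives $z_l(y_{\le n})\to z_l$. The convergence follows by induction.

The recursion builds $\Psi(\nu)$ from $m_\nu$ by finitely many operations on continuous functions over compact sets. They are composition with the network's maps and the exponential, products, integration against $m_\nu$, and division by a positive function. Each operation is locally Lipschitz in the supremum norm. Each is Fr\'echet $C^1$ if the maps are $C^1$, because their derivatives are uniformly continuous on compact sets.
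\end{proof}

\subsection{What stationarity adds}

\begin{lemma}[Mixture]\label{lem:mix}
Suppose a transformer matches $\mu$. Then there is a probability $\pi$ on pairs $(Q,\rho)$, with $Q\in\mathcal K$ and $\rho\ge\eta^k$ a distribution on $V^k$, such that
\begin{equation}\label{eq:mix}
\mu(w)=\int\rho(w_{\le k})\,e^{\LL_Q(w)}\,d\pi\qquad(|w|\ge k).
\end{equation}
Let $S\subset\mathcal K$ be the support of the law of $Q$. Uniformly in $w\in V^n$,
\begin{equation}\label{eq:laplace}
\ln\mu(w)=\max_{Q\in S}\LL_Q(w)+o(n).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varepsilon_i=\E\,\mathrm{KL}\big(\mu(\cdot\mid Y_{\le i})\,\|\,q(\cdot\mid Y_{\le i})\big)$. Matching and the chain rule give $\sum_{i<n}\varepsilon_i=o(n)$. Fix $w\in V^N$. Stationarity and Pinsker's inequality give
\[
\mu(w)=\E\,\mu(w\mid Y_{\le n})=\E\,q(w\mid Y_{\le n})+O\Big(\sqrt{\varepsilon_n+\dots+\varepsilon_{n+N-1}}\Big).
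\]
Put $Q_n(\phi,\cdot,\cdot)=Q_{z(Y_{\le n})}(R^n\phi,\cdot,\cdot)\in\mathcal K$. Let $\rho_n$ be the law under $q$ of the $k$ tokens that follow $Y_{\le n}$. By Lemma~\ref{lem:freeze},
\[
q(w\mid Y_{\le n})=\rho_n(w_{\le k})\exp\big(\LL_{Q_n}(w)+O(N^2/n)\big).
\]
Both errors tend to zero in Ces\`aro mean. Any weak limit point $\pi$ of the Ces\`aro averages of the laws of $(Q_n,\rho_n)$ therefore satisfies \eqref{eq:mix}.

The upper bound in \eqref{eq:laplace} is immediate. For the lower bound, integrate over the ball of radius $\delta$ about a maximiser. On this ball $\LL_Q(w)$ is within $n\delta/\eta$ of its maximum. Since $S$ is compact, the masses of all $\delta$-balls centred in $S$ are bounded below. Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

The next lemma is the key step. It forces the network to compute a maximum-likelihood estimate, even on text that the source almost never produces.

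\begin{lemma}[Maximum likelihood]\label{lem:ml}
Suppose a transformer matches $\mu$. For every flow $\nu$, the table $\Psi(\nu)$ belongs to $S$ and is the unique maximiser of $\langle\nu,\ln Q\rangle$ over $Q\in S$. In particular, $\Psi(\nu_Q)=Q$ for all $Q\in S$.
\end{lemma}

\begin{proof}
Let $Q^*$ be any maximiser and put $\nu^*=\nu_{Q^*}$. Take sequences $y$ and $y^*$ typical for $\nu$ and $\nu^*$, and fix $\epsilon>0$. Set
\[
w=y_{\le n},\qquad w'=w\,y^*_{n+1}\cdots y^*_{\lfloor(1+\epsilon)n\rfloor}.
\]
Uniformly over the compact set $\mathcal K$,
\[
\LL_Q(w)=n\langle\nu,\ln Q\rangle+o(n),\qquad\LL_Q(w')-\LL_Q(w)=\epsilon n\langle\nu^*,\ln Q\rangle+o(n).
\]
Thus $Q^*$ attains the maximum in \eqref{eq:laplace} for $w$ up to $o(n)$, and it is a candidate for $w'$. Hence
\[
\ln\mu(w')-\ln\mu(w)\ge\epsilon n\langle\nu^*,\ln Q^*\rangle-o(n).
\]
The transformer predicts the added tokens from an almost frozen cache. Lemmas~\ref{lem:freeze} and~\ref{lem:response} give
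\[
\ln q(w')-\ln q(w)\le\epsilon n\langle\nu^*,\ln\Psi(\nu)\rangle+A\epsilon^2n+o(n).
\]
By matching, $\langle\nu^*,\ln Q^*-\ln\Psi(\nu)\rangle\le A\epsilon$. Let $\epsilon\to0$. The strict inequality of Lemma~\ref{lem:flow} gives $\Psi(\nu)=Q^*$. The same inequality shows that $Q\in S$ is the maximiser for $\nu_Q$.
\end{proof}

\begin{lemma}[Compact retracts]\label{lem:retract}
Let $\mathcal T$ be a nonempty open convex subset of a Banach space. If $r:\mathcal T\to\mathcal T$ is $C^1$, satisfies $r\circ r=r$ and has compact image, then $r$ is constant.
\end{lemma}

\begin{proof}
We follow Cartan \cite{cartan}. Place the origin at a point of the image. The derivative $p=Dr(0)$ is a projection. The map $\chi=p\circ r+(I-p)\circ(\mathrm{id}-r)$ has derivative $I$ at $0$, so it is a local chart. It satisfies $\chi\circ r=p\circ\chi$. The image of $r$, which is its fixed-point set, therefore corresponds locally to an open subset of the range of $p$.

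By compactness this range has finite dimension. The image is thus a compact connected manifold without boundary, of some dimension $j$, and its homology $H_j(\cdot\,;\mathbb Z/2)$ is nonzero. As a retract of a convex set, it is contractible. Hence $j=0$.
\end{proof}

\subsection{The stationary no-hair theorem}

\begin{theorem}[Stationary no-hair theorem]\label{thm:nohair}
Let a transformer $q$ of span $k$ match a source $\mu$.
\begin{enumerate}
\item[(a)] The source is the mixture \eqref{eq:mix}, and all tables $Q\in S$ have the same cross-ratios
\[
\frac{Q(\phi,au,b)\,Q(\phi,a'u,b')}{Q(\phi,au,b')\,Q(\phi,a'u,b)}\qquad(u\in V^{k-1}).
\]
If $R=I$ and $|w|\ge k$, then $\mu(\cdot\mid w)$ depends only on the first $k$-gram of $w$, its last $k$-gram, and its $k$-gram counts.
\item[(b)] If the transformer is smooth, $\mu$ is a Markov chain of order $k$.
\item[(c)] If $R=I$ and $q=\mu$, then $\mu$ is a Markov chain of order $k$, without any smoothness.
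\end{enumerate}
In particular, let a transformer be smooth or have no positional encoding. If the text it generates is stationary, then $D_t=0$ for all $t\ge k$, for every prompt length and every continuation.
\end{theorem}

\begin{proof}
(a) Let $\xi(\phi,au,b)$ be continuous, with zero sum over $a$ and zero sum over $b$. Take a segment $(\nu_\tau)_{0\le\tau\le1}$ of flows. For a fixed small $\delta>0$, each $\nu_\tau\pm\delta\xi$ is a flow with the same marginal $m$ as $\nu_\tau$, and hence with the same response. Put $E=\ln\Psi(\nu_\tau)-\ln\Psi(\nu_{\tau'})$. Lemma~\ref{lem:ml} gives $\langle\nu_\tau\pm\delta\xi,E\rangle\ge0\ge\langle\nu_{\tau'},E\rangle$. Therefore
\[
\delta\,|\langle\xi,E\rangle|\le\langle\nu_\tau-\nu_{\tau'},E\rangle=O(|\tau-\tau'|^2),
\]
since $\Psi$ is locally Lipschitz. So $\langle\xi,\ln\Psi(\nu_\tau)\rangle$ has derivative zero. Every $Q\in S$ is a value of $\Psi$, so $\langle\xi,\ln Q\rangle$ is constant on $S$.

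Now take $\xi$ to be an arbitrary continuous function of $\phi$ times the sign pattern of one cross-ratio. This proves the first claim. It follows that, for a fixed $Q_0\in S$,
\[
\ln Q(\phi,au,b)-\ln Q_0(\phi,au,b)=U_Q(\phi,au)+U'_Q(\phi,ub)
\]
for some functions $U_Q,U'_Q$. If $R=I$, then $\LL_Q(w)-\LL_{Q_0}(w)=\sum_{i=k}^{n-1}\big(U_Q(s_i)+U'_Q(s_{i+1})\big)$ depends only on $s_k$, $s_n$ and the counts. The factor $e^{\LL_{Q_0}(w)}$ cancels from $\mu(wb)/\mu(w)$, which proves the second claim.

(b) By Lemmas~\ref{lem:flow} and~\ref{lem:response}, the map $r(Q)=\Psi(\nu_Q)$ is $C^1$ on $\mathcal T$. By Lemma~\ref{lem:ml}, it takes values in the compact set $S$ and fixes $S$ pointwise. Lemma~\ref{lem:retract} gives $S=\{Q\}$. Then \eqref{eq:mix} reads $\mu(b\mid w)=Q(R^n,s_n,b)$ for $|w|=n\ge k$. This is also the probability of $b$ given only the last $k$ tokens, so by stationarity it does not depend on $n$.

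(c) Appendix~\ref{app:reg} shows that an exact match forces $\Psi$ to be $C^1$. The proof of (b) then applies.

For the last statement, take $\mu=q$.
\end{proof}

\begin{remark}[Physics analogy]
For $k=1$ and $R=I$, part (a) says that the token counts are the charges. Two prompts with the same first token and the same counts give the same ideal prediction after one shared token, whatever their word order. Part (b) removes the dependence on the charges as well. The proofs do not use the analogy.
\end{remark}

\subsection{A solvable model with charges}

Without smoothness the charges do occur. Let $J$ be any positive $V\times V$ matrix. Let $e^{\Gamma(\theta)}$ and $v_\theta$ be the Perron eigenvalue and normalised right eigenvector of $J(a,b)e^{\theta_b}$. The tables
\[
Q_\theta(a,b)=J(a,b)\,e^{\theta_b-\Gamma(\theta)}\,v_\theta(b)/v_\theta(a)
\]
all have the cross-ratios of $J$.

\begin{proposition}\label{prop:charges}
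Let $\Theta$ be a compact convex subset of $\{\theta:\sum_b\theta_b=0\}$. Let $\mu$ be a mixture of the stationary chains $Q_\theta$, under a prior with support $\Theta$. Then $\mu$ is matched by a transformer with one uniform global head and a locally Lipschitz read-out.
\end{proposition}

\begin{proof}
The function $\Gamma$ is smooth. Its Hessian is the asymptotic covariance of the token counts of a positive chain, and is positive definite on $\{\sum_b\theta_b=0\}$. So the maximiser $\hat\theta(m)$ in
\[
\Gamma^*(m)=\max_{\theta\in\Theta}\big(\langle m,\theta\rangle-\Gamma(\theta)\big)
\]
is unique and Lipschitz in $m$. Let the head compute the token frequencies $m_i$ of $w_{\le i}$. Let the read-out be $Q_{\theta^i}(w_i,\cdot)$, where $\theta^i=\hat\theta(m_i)$. Then $\theta^{i+1}-\theta^i=O(1/i)$.

By optimality, $(i+1)\Gamma^*(m_{i+1})-i\Gamma^*(m_i)$ lies between the values of $\theta_{w_{i+1}}-\Gamma(\theta)$ at $\theta^i$ and at $\theta^{i+1}$. The terms in $\ln v_\theta$ telescope up to $O(\ln n)$. Hence
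\[
\ln q(w)=\sum_{i<n}\ln J(w_i,w_{i+1})+n\Gamma^*(m_n)+O(\ln n).
\]
The argument for \eqref{eq:laplace} gives the same expression for $\ln\mu(w)$, up to $o(n)$.
\end{proof}

Thus smoothness cannot be dropped from (b), nor exactness from (c). The read-out here is a general Lipschitz map, which we do not claim is a finite ReLU network. Bounded output logits are also needed. Laplace's rule $(1+\#\{i:w_i=b\})/(n+|V|)$ is stationary, is not Markov, and forgets its prompt as $1/t$.

\section{Discussion and conclusion}

Stationarity constrains the prompt offset in two ways. It ties the offset of a stable model to its loss curve, which gives the threshold $1/2$ and the exponent $(1+\gamma)/2$. Combined with dilution at all lengths, it leaves only finite-order Markov chains. On this reading, the measured trained exponents reflect the text over the range where the model follows it. A fixed smooth transformer cannot follow a non-Markov source indefinitely on all inputs.

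The results have limits. We do not prove that gradient descent produces stable predictors or steady offsets. Matching is a worst-case condition, so Theorem~\ref{thm:nohair} does not exclude a small average loss. The exponential mismatch it implies is not uniform over networks, as one sees by smoothing the read-out of Proposition~\ref{prop:charges}. One case is open: for an exactly stationary network with both rotary encodings and a non-smooth activation, we prove only part (a).

The sum rule can be tested. Stability at a given length needs only the logits with and without the prefix. Where the hypotheses hold, models of different architectures with the same loss exponent should have the same forgetting exponent.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}

On continuous functions define
\[
(T_Qm)(\phi R,ub)=\sum_am(\phi,au)\,Q(\phi,au,b).
\]
Any $k$-gram leads to any other in $k$ steps with probability at least $(\min Q)^k$. So $T_Q^k$ is a strict contraction on $\{m:\sum_sm(\cdot,s)=0\}$, for the norm $\max_\phi\sum_s|m(\phi,s)|$. Hence $I-T_Q$ is invertible there. With $m^0$ uniform, the unique normalised fixed point is
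\[
m=m^0+(I-T_Q)^{-1}(T_Qm^0-m^0).
\]
It depends smoothly on $Q$. It is the limit of $T_Q^nm^0$, so it is at least $(\min Q)^k$. Put $\nu_Q=mQ$. Any flow $\nu$ arises in this way from $Q=\nu/m_\nu$.

Start the chain with $s_k\sim m(R^k,\cdot)$, so that $s_i\sim m(R^i,\cdot)$ for all $i$. Correlations decay geometrically, by the same contraction. The average of a continuous function of $(R^i,s_i,y_{i+1})$ over $i\le n$ thus has variance $O(1/n)$. Its mean converges to the integral against $\nu_Q\,d\phi$, by Weyl's theorem. Borel--Cantelli along the squares gives almost sure convergence. Applying this to a countable dense family shows that almost every sequence is typical.

Finally, $\langle\nu_Q,\ln Q-\ln Q'\rangle$ is an integral of continuous Kullback--Leibler divergences against a measure of full support. It vanishes only if $Q=Q'$. \qed

\subsection{An exact match forces smoothness}\label{app:reg}

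Let $R=I$ and $q=\mu$. The flows form an open subset of a finite-dimensional affine space, whose direction space we call $T$. We write $\tilde O$ for bounds up to powers of the logarithm of the length. All bounds are uniform over compact sets of flows. We approximate $\Psi$ by posterior means and show that their derivatives converge.

\emph{Balanced sequences.} Given $\nu=\nu_Q$, we use a rotor-type construction \cite{holroyd}. Start from a fixed $k$-gram $s^\circ$. Let $N(s,b)$ count the transitions made so far, and put $N(s)=\sum_bN(s,b)$. In state $s$, emit a token with the largest deficit $N(s)Q(s,b)-N(s,b)$. The deficits at $s$ sum to zero and stay above $-1$, so they are bounded. Hence $N=T_QN+O(1)$ for the state counts. By the invertibility above, the resulting sequence $y$ has $N(s,b)=n\nu(s,b)+O(1)$ at every length $n$.

Let $z$ be the limiting cache from Lemma~\ref{lem:response}, and put $e_l(i)=\|h_l(i)-H_l^z(s_i)\|$. These errors are bounded, and $e_0=0$. For $i\ge2k$, the Lipschitz bounds and the counts give a relay recursion as in \cite{xiang}:
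\[
e_l(i)=O\Big(\max_{i-k<j\le i}e_{l-1}(j)+\frac1i\sum_{k\le j\le i}e_{l-1}(j)+\frac1i\Big).
\]
So $e_l(i)=\tilde O(1/i)$. The caches $z(y_{\le n})$ and $z$ then integrate Lipschitz functions alike up to $\tilde O(1/n)$, and $Q_{z(y_{\le n})}=\Psi(\nu)+\tilde O(1/n)$. Put
\[
\Phi(\nu)=\langle\nu,\ln\Psi(\nu)\rangle=\max_{Q\in S}\langle\nu,\ln Q\rangle .
\]
By Lemma~\ref{lem:freeze} and $q=\mu$, for all $s\in V^k$,
\begin{equation}\label{eq:balanced}
\ln\mu(y_{\le n})=n\Phi(\nu)+\tilde O(1),\qquad\mu(b\mid y_{\le n}s)=\Psi(\nu)(s,b)+\tilde O(1/n).
\end{equation}

\emph{Concentration.} Let $Z_n(\nu)=\int\rho(s^\circ)e^{n\langle\nu,\ln Q\rangle}d\pi$. Write $\E_{n,\nu}$ for expectation under the corresponding normalised measure. By \eqref{eq:mix} and \eqref{eq:balanced}, $\ln Z_n(\nu)=n\Phi(\nu)+\tilde O(1)$. For small $\xi\in T$, optimality and the Lipschitz property of $\Psi$ give
\[
\Phi(\nu+\xi)\le\Phi(\nu)+\langle\xi,\ln\Psi(\nu+\xi)\rangle\le\Phi(\nu)+\langle\xi,\ln\Psi(\nu)\rangle+O(\|\xi\|^2).
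\]
For $\|\xi\|=n^{-1/2}$ it follows that
\[
\ln\E_{n,\nu}\exp\big(n\langle\xi,\ln Q-\ln\Psi(\nu)\rangle\big)\le\tilde O(1).
\]
Apply Markov's inequality along a basis of $T$, with both signs. Outside an event of probability $n^{-2}$, the projection of $\ln Q-\ln\Psi(\nu)$ on $T$ is $\tilde O(n^{-1/2})$.

This projection controls the whole difference. On $\mathcal K$, Pinsker's inequality and Lemma~\ref{lem:flow} give constants $c,c'>0$ with
\[
c\,\|Q-Q'\|^2\le\langle\nu_Q-\nu_{Q'},\ln Q-\ln Q'\rangle\le c'\,\|Q-Q'\|\,\|\mathrm{proj}_T(\ln Q-\ln Q')\| .
\]
Therefore
\begin{equation}\label{eq:moments}
\E_{n,\nu}\|Q-\Psi(\nu)\|^j=\tilde O(n^{-j/2})\qquad(j=2,3).
\end{equation}

\emph{Interpolation.} The function $\Psi_n(\nu)=\E_{n,\nu}Q$ is smooth. Its second derivatives are $n^2$ times joint third central moments of $Q$ and $\ln Q$. By \eqref{eq:moments} they are $\tilde O(n^{1/2})$.

The transition counts of $y_{\le n}s$ are $n\nu+O(1)$. So the posterior after this word has a density with respect to the measure behind $\E_{n,\nu}$, and the density is a uniformly Lipschitz function of $Q$. The posterior mean of $Q$ differs from $\Psi_n(\nu)$ by the covariance of $Q$ with this density, which is $\tilde O(1/n)$. The $(s,b)$ entry of the posterior mean is $\mu(b\mid y_{\le n}s)$. Hence \eqref{eq:balanced} gives $\Psi_n=\Psi+\tilde O(1/n)$.

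Thus $\Psi_{2n}-\Psi_n$ has size $\tilde O(n^{-1})$ and second derivatives $\tilde O(n^{1/2})$. Taylor's formula with step $n^{-3/4}$ bounds its first derivatives by $\tilde O(n^{-1/4})$. These bounds are summable over $n=2^j$. So $\Psi_{2^j}\to\Psi$ locally in $C^1$, and $\Psi$ is $C^1$. \qed

\end{document}
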